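# On Transfer Between Pairs of Classes: How Many Models Are Needed at a Given Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baena, Drumetz and Gripon showed that the number of binary models needed to separate all pairs among $n$ classes, the fundamental number, lies between $\log_2 n$ and $\binom n2$. They also introduced separation up to an error tolerance. We determine the extremal order of the fundamental number at every tolerance. Suppose that each pair has a model with error below $\eta$, and that a pair counts as separated when the error is below $\varepsilon\ge\eta$. With $k=\lfloor(1-2\eta)/(1-2\varepsilon)\rfloor$, at most $9k\,n^{1+1/k}$ of these models separate all pairs, and no others have to be trained. Earlier techniques give $O(n^{1+1/\lceil k/2\rceil})$. Our exponent is optimal for every $k$, even when arbitrary hyperplanes are allowed. We also find the exact lower bound, a linear bound in low dimension, and a sharp extension to arbitrarily small errors when decisions use several samples.

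---

A model trained to distinguish two classes often distinguishes others as well. Baena, Drumetz and Gripon [1] measure this form of transfer with the *fundamental number* $\mathcal F(C)$, the least number of models that together separate every pair in a set $C$ of $n$ classes. Their Theorem 2 states that
$$\log_2 n\le \mathcal F(C)\le\binom n2 ,$$
and that both ends are reached. Under exact separation, there may thus be no transfer at all.

Their experiments, however, count a pair as separated when the error is below a tolerance. The tolerance does not appear in the theorem, which raises two questions:

1. At which tolerances does transfer become unavoidable, and how many models does it save?
2. Can the useful pairs be found without training all $\binom n2$ models?

We answer both. The worst case depends on the integer $k$ defined in the abstract:

| | $k=2$ | $k=3$ | $k=4$ | fixed $k$ |
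|---|---|---|---|---|
| Bound of [1] | $\binom n2$ | $\binom n2$ | $\binom n2$ | $\binom n2$ |
| Girth argument [2, 3] | $O(n^2)$ | $O(n^{3/2})$ | $O(n^{3/2})$ | $O(n^{1+1/\lceil k/2\rceil})$ |
| **Theorem 1** | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ | $\Theta(n^{5/4})$ | $\Theta(n^{1+1/k})$ |

The gain comes from the choice of pairs. We train on two classes that are linked by many short chains of confusions, even if these two classes are already separated.

## 1. Related Work

**Separation by Hyperplanes:** Classes reduced to points have been studied in the worst case [4] and at random [5, 6]. Disjoint convex classes need only linearly many lines in the plane [7], but can need $\binom n2$ hyperplanes in higher dimension [8].

**Selecting Few Tests:** Kamath, Pour, Regehr and Woodruff [9] show that $4n^{3/2}\sqrt{\log n}$ of the optimal pairwise tests preserve all total variation distances within a factor of 6. Their triangle argument is the origin of our notion of depth. They also use a graph with few paths of length two to show the limits of that argument.

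White and Zhang [3] select coordinates that approximately preserve distances in $\ell_\infty$, with upper and lower bounds based on graphs of large girth. In our setting the girth argument, which goes back to greedy spanners [2], runs as follows. Repeatedly train on any unseparated pair. The chosen pairs contain no cycle of length at most $k+1$, so there are $O(n^{1+1/\lceil k/2\rceil})$ of them. This is the best bound we know how to derive from earlier work. The lower bound of [3] does not prevent an improvement, because it concerns a fraction of each pair's own distance, whereas [1] uses one threshold for all pairs. We borrow from [3] the use of graph distances after edge deletion as coordinates.

**Graphs With Few Paths:** The order $n^{1+1/k}$ arises for theta graphs [10], where Bukh and Tait [11] found the dependence $t^{1-1/k}$ that reappears in our Lemma 2. Counting paths through a small set of edges is also a technique from fault-tolerant spanners [12]. Our examples use the graphs of Conlon [13].

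## 2. Proposed Theoretical Framework

### 2.1. General Case

Let $C=(\mu_1,\dots,\mu_n)$ be probability measures on a measurable space $E$. We call them classes and identify them with their indices.

**Definition 1 (Model).** A model is a measurable bipartition $M=(M^1,M^2)$ of $E$. Its *profile* is $f_M(i)=\mu_i(M^1)$. Its *gap* on a pair $\{i,j\}$ is $|f_M(i)-f_M(j)|$.

**Definition 2 (Separation).** A model $\varepsilon$-separates $\{i,j\}$ if
$$\tfrac12\bigl(1-|f_M(i)-f_M(j)|\bigr)<\varepsilon .$$

The left side is the probability of error of [1, Definition 9]. Since pairs are unordered, we take the better of the two assignments of sides to classes.

**Definition 3 (Pair models).** A family $\mathcal M$ of models is $\eta$-*complete* if for every pair $\{a,b\}$ it contains a model $M_{a,b}$ that $\eta$-separates this pair. We fix one such *pair model* for each pair.

The family may consist of the pair models alone, as in the experiments of [1]. It may also be the family $\mathcal H_d$ of all affine hyperplanes of $\mathbb R^d$, for which $M^1=\{x:\langle w,x\rangle+w_0\ge0\}$ with $w\ne0$.

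**Definition 4 (Fundamental number).** $\mathcal F_\varepsilon(C,\mathcal M)$ is the least size of a set $S\subseteq\mathcal M$ such that each pair is $\varepsilon$-separated by a member of $S$.

For $0<\eta\le\varepsilon<1/2$, put
$$\beta=1-2\eta,\qquad \gamma=1-2\varepsilon .$$
A pair model has gap above $\beta$ on its own pair, and $\varepsilon$-separation means gap above $\gamma$.

**Theorem 1.** *Let $n\ge2$, $k=\lfloor\beta/\gamma\rfloor$ and $q=\lceil1/\gamma\rceil$. Every $\eta$-complete family satisfies*
$$\lceil\log_q n\rceil\ \le\ \mathcal F_\varepsilon(C,\mathcal M)\ \le\ \min\Bigl\{\binom n2,\ 9k\,n^{1+1/k}\Bigr\},$$
*and pair models suffice for the upper bound. For all $\eta,\varepsilon$, each of the following holds for some classes for which $\mathcal H_d$ is $\eta$-complete:*

*(a) $\mathcal F_\varepsilon(C,\mathcal H_d)=\lceil\log_q n\rceil$;*

*(b) if $k=1$: $\mathcal F_\varepsilon(C,\mathcal H_d)=\binom n2$, with $d=3$;*

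*(c) if $k\ge2$ and $n$ is large: $\mathcal F_\varepsilon(C,\mathcal H_d)\ge c\,n^{1+1/k}$, with $d=\binom n2$ and $c=c(\eta,\varepsilon)>0$.*

For $\varepsilon\le1/4$ we have $k=1$ and $q=2$, and we recover the bounds of [1]. The quadratic bound can be improved exactly when $\varepsilon\ge1/4+\eta/2$. If the pair models make no error, $\eta$ can be taken arbitrarily small. Then $O(n^{3/2})$ models suffice for $\varepsilon>1/4$, $O(n^{4/3})$ suffice for $\varepsilon>1/3$, and so on.

The upper bound rests on one property, which makes sense for any notion of separation.

**Definition 5 (Depth).** The pair models have depth $k$ if, for every sequence of distinct classes $a=v_0,v_1,\dots,v_j=b$ with $1\le j\le k$, the model $M_{a,b}$ separates at least one pair $\{v_i,v_{i+1}\}$.

**Proposition 1.** *If the pair models have depth $k$, then at most $9k\,n^{1+1/k}$ of them separate all pairs.*

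We prove this in Section 3.

*Proof of the bounds in Theorem 1.* Along a sequence as in Definition 5, the gaps of $M_{a,b}$ on consecutive classes sum to more than $\beta\ge k\gamma$, by the triangle inequality. One of them therefore exceeds $\gamma$. So the pair models have depth $k$, and Proposition 1 applies. Taking all the pair models gives the bound $\binom n2$.

For the lower bound, partition $[0,1]$ into $q$ intervals of length $1/q\le\gamma$. Given a separating set $S$, record for each class $i$ and each $M\in S$ the interval containing $f_M(i)$. Two classes with the same record would not be separated. Hence $q^{|S|}\ge n$. ∎

The examples (a), (b) and (c) are in the appendix.

### 2.2. Hyperplanes

Theorem 1 does not involve the dimension. When the dimension is small, more is true. We use the net theorem [14]: for all $d$ and $\delta>0$ there is an integer $h$ such that, for any probability measure on $\mathbb R^d$, a set of $h$ independent samples has positive probability of meeting every open halfspace of mass above $\delta$.

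**Theorem 2.** *Suppose that every pair of classes in $\mathbb R^d$ is separated by a hyperplane with zero error. If $0<\gamma<1/\lceil d/2\rceil$, then $\mathcal F_\varepsilon(C,\mathcal H_d)\le Kn$, where $K$ depends only on $d$ and $\varepsilon$.*

*Proof.* Put $r=\lceil d/2\rceil$ and choose $\delta>0$ with $1/r-2\delta>\gamma$. For each $i$, intersect the sides carrying $\mu_i$ of its $n-1$ error-free hyperplanes. This gives pairwise disjoint convex sets, each of full mass for its class. Choose a net of $h$ points in each set, and let $Q_i$ be the convex hull of the $i$-th net. The polytopes $Q_i$ are pairwise disjoint.

Write $Q_i$ as an intersection of at most $K=2^h+2d$ closed halfspaces: one per facet, and at most $2d$ for its affine hull. Each has $\mu_i$-mass at least $1-\delta$, since its complement misses the net. Select all these halfspaces as models.

Fix $i\ne j$. By Helly's theorem, some collection of at most $d+1$ halfspaces from the lists of $Q_i$ and $Q_j$ has empty intersection. Both lists contribute, and one of them, say that of $Q_i$, contributes at most $r$ halfspaces. The intersection $W$ of these is closed, convex and disjoint from the compact set $Q_j$. Thus $W$ lies in an open halfspace missing $Q_j$, and $\mu_j(W)\le\delta$. One of these halfspaces therefore has $\mu_j$-mass at most $1-(1-\delta)/r$. Its gap on $\{i,j\}$ is at least $1/r-2\delta>\gamma$. ∎

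Collinear point masses need $n-1$ hyperplanes, and example (b) has error-free pair models when $\varepsilon\le1/4$. For such separable classes in dimensions 3 and 4, the worst case is therefore exactly $\binom n2$ for $\varepsilon\le1/4$, and $\Theta(n)$ for $\varepsilon>1/4$.

### 2.3. Several Samples

Now suppose that a model is applied to $s$ independent samples from the same unknown class. If its profile takes the values $x,y$ on a pair, the best decision based on its $s$ outputs has error
$$e_s(x,y)=\frac12\sum_{i=0}^s\binom si\min\{x^i(1-x)^{s-i},\,y^i(1-y)^{s-i}\}.$$
The function $e_s$ is continuous and symmetric, and $e_s(x,x)=1/2$.

**Definition 6 (Separation from $s$ samples).** A model $(\varepsilon,s)$-separates $\{i,j\}$ if $e_s(f_M(i),f_M(j))<\varepsilon$. We write $\mathcal F_{\varepsilon,s}$ for the corresponding fundamental number.

For $s=1$ this is Definition 2. Let $k_s+1$ be the least number of steps in a sequence in $[0,1]$ that goes from $0$ to $1$ with $e_s\ge\varepsilon$ on all consecutive terms. Such a sequence exists by uniform continuity, and $k_s\ge1$ because $e_s(0,1)=0$.

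**Theorem 3.** *Fix $s\ge1$ and $0<\varepsilon<1/2$. Over all classes and families with error-free pair models, the maximum of $\mathcal F_{\varepsilon,s}$ is $\Theta(n^{1+1/k_s})$. If $\varepsilon\le2^{-s-1}$ this maximum is $\binom n2$, and otherwise $k_s\ge2$. For $\varepsilon<1/4$,*
$$\pi\sqrt{\frac{s}{8\ln\frac1{2\varepsilon}}}-1\ \le\ k_s\ \le\ k_s':=\left\lceil\pi\sqrt{\frac{s}{2\ln\frac1{4\varepsilon}}}\right\rceil ,$$
*and $\Omega(n^{1+1/k_s'})$ models can be necessary even when all hyperplanes are allowed.*

For instance, at $\varepsilon=0.025$, all $\binom n2$ models can be necessary with four samples, while $O(n^{3/2})$ always suffice with five.

*Proof of the upper bound and the threshold.* The profile of $M_{a,b}$ takes the values $0$ and $1$ on $\{a,b\}$. By minimality of $k_s+1$, the pair models have depth $k_s$, so Proposition 1 applies. Next, $e_s(0,x)=(1-x)^s/2$ and $e_s(x,1)=x^s/2$. Both are at least $\varepsilon$ for some $x$ exactly when $\varepsilon\le2^{-s-1}$. This is therefore the condition for $k_s=1$. ∎

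The examples and the estimates on $k_s$ are in the appendix.

## 3. Methodology

We prove Proposition 1 with an algorithm that trains only the models it keeps. The case $k=1$ is trivial, so let $k\ge2$.

**Settings:** The *confusion graph* $G$ has the classes as vertices and the pairs not yet separated as edges. Paths have no repeated vertices. Let $N_j(a,b)$ be the number of paths with $j$ edges from $a$ to $b$ in $G$.

We use the Catalan numbers, given by $\kappa_0=1$ and $\kappa_j=\sum_{i=0}^{j-1}\kappa_i\kappa_{j-1-i}$. They satisfy $\kappa_j\le4^{j-1}$ for $j\ge1$. The *score* of $G$ is
$$t=\max\Bigl\{1,\ \max_{a\ne b,\ 2\le j\le k}\ \tfrac12\bigl(N_j(a,b)/\kappa_j\bigr)^{1/(j-1)}\Bigr\}.$$
Thus, for all $u,v$,
$$N_0(u,v)\le1,\qquad N_j(u,v)\le\kappa_j(2t)^{j-1}\quad(1\le j\le k).\tag{1}$$

> **Algorithm 1: Select the pairs to train on.**
>
> Start with $G=K_n$. While $G$ has an edge:
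> 1. Compute the score $t$ of $G$.
> 2. If $t>1$, choose $\{a,b\}$ attaining it. Otherwise choose any edge $\{a,b\}$.
> 3. Train and keep $M_{a,b}$. Delete from $G$ every edge it separates.

Apart from training and evaluating the models, this takes time $n^{O(k)}$.

**Guaranteed transfer:** The score bounds the usefulness of a model before it is trained.

**Lemma 1.** *A round with score $t$ deletes at least $t$ edges.*

*Proof.* If $t=1$, the chosen edge is deleted. Otherwise let $(a,b,j)$ attain the score, and let $D$ be the set of deleted edges. By the depth property, every path with $j$ edges from $a$ to $b$ uses an edge of $D$. It thus consists of a path with $i$ edges from $a$ to some $u$, an edge $uv\in D$, and a path with $j-1-i$ edges from $v$ to $b$.

There are $2|D|$ choices of $(u,v)$. Since $j\ge2$, at least one of $i$ and $j-1-i$ is positive, so (1) gives
$$N_i(a,u)\,N_{j-1-i}(v,b)\le\kappa_i\kappa_{j-1-i}(2t)^{j-2}.$$
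Summing over $(u,v)$ and $i$,
$$\kappa_j(2t)^{j-1}=N_j(a,b)\le2|D|\,\kappa_j(2t)^{j-2}.$$
Hence $|D|\ge t$. ∎

**Dense graphs have large scores:** Put $Y=8^{1-1/k}n^{1+1/k}$.

**Lemma 2.** *If $G$ has $m$ edges and score $t$, then $m\le(k-1)n+Y\,t^{1-1/k}$.*

*Proof.* Assume $m>(k-1)n$. Repeatedly remove a vertex of degree below $m/n$. This removes fewer than $m$ edges, so a nonempty subgraph of minimum degree at least $m/n$ remains.

Start a path at a vertex $a$ of this subgraph. At each of $k$ steps, at least $m/n-k+1$ neighbours are unvisited. By (1),
$$(m/n-k+1)^k\le\sum_bN_k(a,b)\le n(8t)^{k-1}.$$
Taking $k$-th roots gives the claim. ∎

*Proof of Proposition 1.* Define the nonincreasing function
$$g(x)=\begin{cases}1,&0\le x\le(k-1)n+Y,\\[4pt] \Bigl(\dfrac{Y}{x-(k-1)n}\Bigr)^{k/(k-1)},&x>(k-1)n+Y.\end{cases}$$
Consider a round with score $t$ that reduces the number of edges from $m$ to $m'$. Lemma 2 and $t\ge1$ give $t\,g(m)\ge1$. Lemma 1 gives $m-m'\ge t$. Hence $\int_{m'}^mg\ge1$. The intervals of different rounds do not overlap, so the number of rounds is at most
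$$\int_0^\infty g=(k-1)n+Y+(k-1)Y\le9k\,n^{1+1/k}.\qquad∎$$

## 4. Limitations

With one sample, the improvement requires $\varepsilon\ge1/4+\eta/2$. Example (b) shows that this restriction is necessary. For $k\ge2$ we determine the order of growth but not the leading constant, and our examples have high dimension and widely spread coordinates. In Theorem 3 the exponent is exact over general families, but only bracketed when all hyperplanes are allowed. We assume that profiles can be evaluated exactly, and we report no experiments.

## 5. Further Research

It remains open how small the dimension in Theorem 1(c) can be, and whether the threshold of Theorem 2 is sharp for $d\ge5$. We also do not know whether the factor $k$ in Proposition 1 is needed.

## 6. Conclusion

The worst-case fundamental number is $\Theta(n^{1+1/k})$, where $k=\lfloor(1-2\eta)/(1-2\varepsilon)\rfloor$. The quadratic bound of [1] is the case $k=1$. For larger $k$, transfer occurs whatever the classes and the training procedure, and the confusion graph identifies the pairs that provide it.

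# Supplementary Material

## A. Proofs

### A.1. Examples reaching the two ends

*Proof of Theorem 1(a).* Let $m=\lceil\log_qn\rceil$ and choose distinct words $z_1,\dots,z_n\in\{0,\dots,q-1\}^m$. Let $\mu_i$ be the law of $(Z_1,\dots,Z_m,i)\in\mathbb R^{m+1}$, where the $Z_l$ are independent Bernoulli variables with means $z_{i,l}/(q-1)$. The last coordinate gives error-free pair models. On each pair, one of the $m$ hyperplanes $x_l=1/2$ has gap at least $1/(q-1)>\gamma$. ∎

*Proof of Theorem 1(b).* This is a version with tolerance of the phenomenon in [8]. The case $n=2$ is trivial, so let $n\ge3$. Since $k=1$, the number $\rho=\min\{1,2\gamma\}$ exceeds $\beta$.

Put $u_i=(1,i,i^2)$. Any three of these vectors are linearly independent. By compactness, there is $\lambda>0$ such that each unit vector $w$ satisfies $|\langle w,u_i\rangle|<\lambda$ for at most two indices. Choose points $z_i$ successively so that the lines $z_i+\mathbb Ru_i$ are disjoint, which excludes only finitely many planes at each step. Put $A=\max_i\|z_i\|$ and take $L>2A/\lambda$.

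Let $\mu_i$ have mass $\rho/2$ at each of the points $z_i\pm Lu_i$ and mass $1-\rho$ at the origin. The segments $[z_i-Lu_i,z_i+Lu_i]$ are disjoint, so each pair has a plane with gap $\rho>\beta$.

All gaps belong to $\{0,\rho/2,\rho\}$, and $\rho/2\le\gamma$. A plane that $\varepsilon$-separates $\{i,j\}$ must therefore put the two segments on opposite sides. With $\|w\|=1$, this gives $|w_0|\le A$ and
$$L|\langle w,u_l\rangle|\le|\langle w,z_l\rangle+w_0|\le2A\qquad(l=i,j).$$
So $|\langle w,u_l\rangle|<\lambda$ for $l=i,j$. Two different pairs involve at least three indices, so no plane separates two pairs. ∎

### A.2. Examples reaching $n^{1+1/k}$

We first build pair models that transfer to few edges of a dense graph. We then realize them so that other hyperplanes do little better.

We use Conlon's theorem [13]: *for each $k\ge2$ there are $\ell$ and $c_0>0$ such that, for all large $n$, some graph on $n$ vertices has at least $c_0n^{1+1/k}$ edges and at most $\ell$ paths of length $k$, disjoint or not, between any two vertices.*

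**Lemma 3.** *For each $k\ge1$ there are $T,c_1>0$ with the following property. For all large $n$, there is a graph $G$ on $\{1,\dots,n\}$ with at least $c_1n^{1+1/k}$ edges, in which every pair $p=\{a,b\}$ has a set $X_p$ of at most $T$ edges with $\operatorname{dist}_{G-X_p}(a,b)\ge k+1$.*

*Proof.* For $k=1$ and any $n\ge2$, take $G=K_n$ and $X_p=\{p\}$.

For $k\ge2$, start from Conlon's graph. Repeatedly delete all edges at a vertex of positive degree below $(\ell+2)k$. This loses $O_k(n)$ edges.

Suppose that the resulting graph has $\ell+1$ paths of the same length $j<k$ from $a$ to $b$. They cover at most $(\ell+1)k$ vertices. By the degree condition, we can grow a path of length $k-j$ from $b$ that otherwise avoids them. Appending it gives $\ell+1$ paths of length $k$ with the same ends, a contradiction.

Hence at most $T=\ell k^2$ edges lie on paths of length at most $k$ from $a$ to $b$. Let $X_p$ be the set of these edges. ∎

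Given a sequence $x_0,\dots,x_{k+1}\in[0,1]$ and a pair $p=\{a,b\}$ with $a<b$, define
$$f_p(v)=x_{\min\{k+1,\ \operatorname{dist}_{G-X_p}(a,v)\}}.\tag{2}$$
Then $f_p(a)=x_0$ and $f_p(b)=x_{k+1}$. At the ends of an edge outside $X_p$, the values of $f_p$ are equal or are consecutive terms of the sequence.

**Lemma 4.** *Let $f_1,\dots,f_d:\{1,\dots,n\}\to[0,1]$ and $\delta>0$. There are $n$ classes in $\mathbb R^d$ for which the $p$-th coordinate hyperplane has profile $f_p$, and every hyperplane $H$ satisfies*
$$\Bigl\|f_H-\sum_{p=0}^d\alpha_pg_p\Bigr\|_\infty\le\delta$$
*for some weights $\alpha_p\ge0$ of sum 1, some constant $g_0\in\{0,1\}$, and some $g_p\in\{f_p,1-f_p\}$, $1\le p\le d$.*

*Proof.* Let $U_1,\dots,U_d$ be independent and uniform on $[0,L]$. Let $\mu_i$ be the law of $(\sigma_1e^{U_1},\dots,\sigma_de^{U_d})$, where the signs $\sigma_p$ are independent of each other and of $U$, with $\mathrm P[\sigma_p=1]=f_p(i)$. The coordinate hyperplanes have the required profiles.

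Fix a hyperplane $H$ with coefficients $(w,w_0)$. Put $A_0=|w_0|$ and $A_p=|w_p|e^{U_p}$ for $p\ge1$. For $0\le p\le d$, let $D_p$ be the event $A_p>\sum_{r\ne p}A_r$. These events are disjoint and depend only on $U$, so their probabilities are the same for all classes.

If none of them occurs, the two largest terms $A_p,A_r$ are positive and satisfy $|\ln A_p-\ln A_r|\le\ln d$. Fix two indices with nonzero coefficients. At least one of them is not the index $0$, and given the other variables, this inequality confines its uniform variable to an interval of length $2\ln d$. The probability that no $D_p$ occurs is thus at most $d(d+1)(\ln d)/L$. We choose $L$, independently of $H$, to make this at most $\delta$.

On $D_p$ with $p\ge1$, the sign of $\langle w,x\rangle+w_0$ is that of $w_p\sigma_p$. On $D_0$, it is that of $w_0$. For $p\ge1$, take $\alpha_p=\mathrm P[D_p]$, with $g_p=f_p$ if $w_p>0$ and $g_p=1-f_p$ otherwise. Take $\alpha_0=1-\sum_{p\ge1}\alpha_p$ and $g_0=\mathbf 1_{w_0>0}$. The mixture differs from $f_H$ only through the event that no $D_p$ occurs. ∎

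**Proposition 2.** *Let $R\subseteq[0,1]^2$ be a compact convex set that contains the diagonal and is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(1-x,1-y)$. Suppose that $e_s>\varepsilon$ on $R$. Let $k\ge1$, and let $x_0,\dots,x_{k+1}$ satisfy $(x_i,x_{i+1})\in R$ for $0\le i\le k$.*

*Then, for large $n$ and $d=\binom n2$, there are $n$ classes in $\mathbb R^d$ such that each pair has a hyperplane with profile values $x_0,x_{k+1}$ on it, and*
$$\mathcal F_{\varepsilon,s}(C,\mathcal H_d)\ge c\,n^{1+1/k},$$
*where $c>0$ does not depend on $n$.*

*Proof.* By compactness, choose $\delta>0$ such that $e_s>\varepsilon$ at all points of $[0,1]^2$ within sup-distance $2\delta$ of $R$. Take $G$ from Lemma 3 and apply Lemma 4 to the $d$ functions (2).

Fix a hyperplane $H$, with its weights $\alpha_p$ and functions $g_p$. For an edge $uv$ of $G$, put
$$\omega(uv)=\sum_{p:\ uv\in X_p}\alpha_p .$$
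The point $(g_p(u),g_p(v))$ belongs to $R$ when $p=0$ and when $uv\notin X_p$. Replacing the other points by $(0,0)\in R$ moves the mixture by at most $\omega(uv)$. By convexity, $(f_H(u),f_H(v))$ is within distance $\delta+\omega(uv)$ of $R$.

Thus $H$ can separate $uv$ only if $\omega(uv)>\delta$. Since
$$\sum_{uv}\omega(uv)=\sum_{p\ge1}\alpha_p|X_p|\le T,$$
it separates at most $T/\delta$ edges of $G$. Separating all of them takes at least $(c_1\delta/T)\,n^{1+1/k}$ hyperplanes. ∎

*Proof of Theorem 1(c).* Since $\beta<1$ and $\beta<(k+1)\gamma$, we can choose $\rho$ with $\beta<\rho<\min\{1,(k+1)\gamma\}$. Apply Proposition 2 with $s=1$ and
$$x_i=\frac{i\rho}{k+1},\qquad R=\Bigl\{(x,y)\in[0,1]^2:\ |x-y|\le\frac{\rho}{k+1}\Bigr\}.$$
On $R$ we have $|x-y|<\gamma$, so $e_1>\varepsilon$. Each pair has a hyperplane with gap $\rho>\beta$, so $\mathcal H_d$ is $\eta$-complete. ∎

### A.3. Several samples

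*End of the proof of Theorem 3.* Take $k=k_s$, and use in (2) a shortest sequence from the definition of $k_s$. Realize these profiles by Lemma 4, and let $\mathcal M$ consist of the coordinate hyperplanes. They are error-free pair models. Among the edges of $G$, the model of $p$ separates only edges of $X_p$. Hence $\Omega(n^{1+1/k_s})$ models are needed. When $k_s=1$, we have $G=K_n$ and $X_p=\{p\}$, so all $\binom n2$ are needed.

For the estimates we use the Bhattacharyya coefficient
$$B(x,y)=\sqrt{xy}+\sqrt{(1-x)(1-y)}.$$
It is concave, and $B(\sin^2\theta,\sin^2\theta')=\cos(\theta-\theta')$ for $\theta,\theta'\in[0,\pi/2]$. The two binomial laws $P,Q$ in the definition of $e_s$ satisfy $\sum_i\sqrt{P_iQ_i}=B^s$. We have $\min\{P_i,Q_i\}\le\sqrt{P_iQ_i}$, and Cauchy–Schwarz gives $B^{2s}\le2\sum_i\min\{P_i,Q_i\}$. These yield the classical bounds
$$\tfrac14B^{2s}\le e_s\le\tfrac12B^s.\tag{3}$$

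Consider a step with $e_s\ge\varepsilon$ that changes the angle by $\Delta$. Since $\cos\Delta\le e^{-\Delta^2/2}$ for $|\Delta|\le\pi/2$, (3) gives $\Delta^2\le\frac2s\ln\frac1{2\varepsilon}$. The $k_s+1$ steps must cover an angle of $\pi/2$, which proves the lower estimate.

Finally, let $\varepsilon<1/4$ and put
$$\Delta=\frac{\pi}{2(k_s'+1)}\le\frac\pi4,\qquad x_i=\sin^2(i\Delta)\quad(0\le i\le k_s'+1),\qquad R=\{B\ge\cos\Delta\}.$$
The set $R$ is compact and convex, has both symmetries, and contains the diagonal and all the points $(x_i,x_{i+1})$. Since $\cos\Delta\ge e^{-\Delta^2}$ on $[0,\pi/4]$, (3) and the definition of $k_s'$ give
$$e_s\ge\tfrac14e^{-2s\Delta^2}>\varepsilon\quad\text{on }R.$$
Thus $k_s\le k_s'$. As $x_0=0$ and $x_{k_s'+1}=1$, Proposition 2 gives classes with error-free pair models that need $\Omega(n^{1+1/k_s'})$ hyperplanes. ∎
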